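# The Laws of Hedged Belief Contraction Have No Finite Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Zhang model belief contraction by hedged public announcements, axiomatize the resulting logic HPAL, and identify a few AGM-style postulates that hold for arbitrary formulas. We show that no finite list of such postulates is complete. Fix a finite nonempty set of agents and infinitely many atoms, and call a schema a *law* if all its instances are valid on all Kripke models. For every $k\ge1$ we construct a law about $k+1$ successive contractions that does not follow from all the laws involving at most $k$ successive contractions together with all the laws having fewer than $k$ schematic letters. Derivations may use modus ponens, necessitation, replacement of equivalents and substitution. The first bound is exact and the second is optimal up to a constant factor, because a family of path independence principles axiomatizes the laws level by level. Being a law is EXPTIME-complete. A second construction shows that unboundedly many successive updates are needed already to derive the laws whose announcements are propositional, even when world- and arrow-eliminating expansions are added to the language.

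## 1 Introduction

A belief change operation can be described by a model transformation, as in dynamic epistemic logic, or by postulates, as in AGM theory [1]. Belardinelli and Zhang [2] study contraction in both ways. They define the update caused by an announcement that a formula *might* be false and give it a complete logic, HPAL. They then test the AGM postulates against it. Closure, Extensionality, Consistency and a strong form of Vacuity hold for all formulas, and three further postulates hold when some of their formulas are propositional.

How many more postulates are there? The completeness of HPAL does not say. One of its reduction axioms is restricted to atoms, so HPAL proves a postulate one instance at a time, by taking the substituted formulas apart. One might hope that a few additional postulates would yield all the others uniformly, as the composition law does for ordinary public announcements [8].

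We show that this hope fails, and measure by how much. The *depth* of a schema is the largest number of successive updates that it performs, and its *width* is the number of its schematic letters. Over all Kripke models, with the usual rules of inference, we prove the following.

- For each $k\ge1$, some law of depth $k+1$ and width $k+2$ is not derivable from all laws of depth at most $k$ together with all laws of width less than $k$ (Theorem 4.1). Adding finitely many globally sound rules does not produce a finite basis either (Corollary 4.5).
- The laws of depth at most $k$ are derivable from finitely many laws of depth at most $k$ and width at most $2k+1$. Being a law is EXPTIME-complete (Theorem 3.2).
- An explicit family of laws, with propositional announcements and one schematic letter, is not derivable from laws of bounded depth. This remains so in the presence of both kinds of expansion (Theorem 5.2).

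All three results hold for any finite nonempty set of agents, in particular for one.

**Related literature.** Van Benthem [4] asked about the schematic validities of public announcement logic. The closest earlier work is that of Holliday, Hoshi and Icard, who proved them decidable for several classes of models [9] and axiomatized them for infinitely many agents [8]. We take from them the idea of letting a letter change its value with the model. Reading updates as transitions in an abstract structure follows van Benthem [5] and Wang and Cao [13], who used it for underivability proofs. Our width bound uses the classical observation that few variables cannot separate many similar points, as in [11]. In belief revision, the loop conditions for distance-based operators [10] admit no finite universal replacement [3]; see also [12]. Those results concern definability of classes of operators, whereas ours concern derivability among the laws of one operator. To our knowledge, the laws of HPAL have been studied only in [2, Section 6].

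Longer proofs are deferred to the Appendix.

## 2 Hedged announcements and their laws

Let $At$ be a countably infinite set of atoms and $Ag$ a finite nonempty set of agents. In a frame $F=(W,R)$, we call each set $R_a(w)$ a *row*. For $Y\subseteq W$, the *hedge* $Y$ produces the frame $F+Y$ with rows

$$R_a(w)\cup Y\ \text{ if } R_a(w)\cap Y=\emptyset,\qquad R_a(w)\ \text{ otherwise.}$$

Two facts are used repeatedly.

- **(H1)** The sets added to a row by successive hedges are disjoint from each other and from the original row.
- **(H2)** If $Y\neq\emptyset$, every row of $F+Y$ meets $Y$.

Formulas are given by $\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi\mid\forall\varphi\mid[+\varphi]\varphi$. Here $B_a$ is the box of $R_a$, and $\forall$ is the universal modality, with dual $\exists$. The formula $[+\varphi]\psi$ is true at $w$ in $(F,V)$ iff $\psi$ is true at $w$ in $(F+\llbracket\varphi\rrbracket,V)$. It reads "after the announcement that $\varphi$ might be true, $\psi$". The contraction $[\div\varphi]$ of [2] is $[+\neg\varphi]$. The choice of primitive affects none of our results.

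The static logic $\mathsf K_\forall$ has the tautologies, K for each $B_a$, S5 for $\forall$, and $\forall\varphi\to B_a\varphi$. It is complete for finite Kripke models, and its validity problem is EXPTIME-complete [6, 7]. HPAL adds the axioms of Table 1. Its rules are modus ponens (MP), necessitation for all modalities (NEC), and replacement of equivalents (RE).

| | |
|---|---|
| A1 | $[+\varphi]p\leftrightarrow p$, for $p\in At$ |
| A2 | $[+\varphi]\neg\psi\leftrightarrow\neg[+\varphi]\psi$ |
| A3 | $[+\varphi]\,(\psi\wedge\chi)\leftrightarrow[+\varphi]\psi\wedge[+\varphi]\chi$ |
| A4 | $[+\varphi]\forall\psi\leftrightarrow\forall[+\varphi]\psi$ |
| A5 | $[+\varphi]B_a\psi\leftrightarrow B_a[+\varphi]\psi\wedge(B_a\neg\varphi\to\forall(\varphi\to[+\varphi]\psi))$ |

*Table 1: The reduction axioms of HPAL [2].*

**Example 2.1.** Dana has ruled out that her train is late ($p$) and that it is full ($q$). She hears that it might be late, and then that it might be full though on time. She now admits all $(p\vee q)$-worlds. Opening the conversation with "it might be late or full" would have led her to the same state. A listener who had not ruled out both would ignore that opening. So for *every* $\chi$ the following is valid:

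$$[+p][+(q\wedge\neg p)]\chi\leftrightarrow[+(p\vee q)][+p][+(q\wedge\neg p)]\chi.$$

Like several postulates in [2], this principle has places for propositional formulas and a place for an arbitrary formula. We use atoms for the former and letters for the latter.

**Definition 2.2 (Laws).** *Schemata* are built like formulas, from atoms and from *letters* $X,P_1,Q_1,\dots$. An *instance* of a schema replaces its letters uniformly by formulas. A *law* is a schema all of whose instances are valid. A schema without atoms is *pure*.

The *width* of a schema is its number of distinct letters. Its *depth* $d$ is $0$ for $\top$, atoms and letters, is the maximum over the arguments for static connectives, and satisfies $d([+\varphi]\psi)=\max(d(\varphi),1+d(\psi))$.

The pure laws form what is usually called the *substitution core* of HPAL.

**Definition 2.3 (Derivability).** A *substitution* replaces letters by schemata and atoms by propositional formulas. We write $\Gamma\vdash\varphi$ if $\varphi$ is obtained by MP, NEC, RE and substitution from $\Gamma$ and the axioms of HPAL, in which $\varphi,\psi,\chi$ now range over schemata.

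Whatever is derivable from laws is a law. Only substitution for atoms needs comment. To check an instance of the result, first rename the atoms of the law away from the formulas put in for its letters. Then use the fact that propositional substitution preserves validity, as hedges leave the valuation alone.

In [2, Section 6], Extensionality is a case of RE, and the other postulates shown to hold unrestrictedly or for propositional formulas are laws of depth 1.

## 3 Path independence

Example 2.1 holds because two sequences of announcements produce the same model. We show that all laws follow from coincidences of this kind.

For a sequence $\sigma=(\varphi_1,\dots,\varphi_n)$ of schemata, write $[\sigma]$ for $[+\varphi_1]\cdots[+\varphi_n]$ and $\sigma_{<i}$ for $(\varphi_1,\dots,\varphi_{i-1})$. For $I\subseteq\{1,\dots,n\}$ put

$$\mathrm{acc}_a(\sigma,I)=\bigwedge_{i\in I}[\sigma_{<i}]B_a\neg\varphi_i\wedge\bigwedge_{i\notin I}\neg[\sigma_{<i}]B_a\neg\varphi_i,\qquad \mathrm{new}(\sigma,I)=\bigvee_{i\in I}[\sigma_{<i}]\varphi_i.$$

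The first says that the current row accepts exactly the hedges in $I$. The second defines the worlds that these hedges add. Now let

$$\mathrm{Same}(\sigma,\tau)=\bigwedge_{a,I,I'}\Big(\exists\big(\mathrm{acc}_a(\sigma,I)\wedge\mathrm{acc}_a(\tau,I')\big)\to\forall\big(\mathrm{new}(\sigma,I)\leftrightarrow\mathrm{new}(\tau,I')\big)\Big),$$

$$\mathrm{PI}(\sigma,\tau,X)=\mathrm{Same}(\sigma,\tau)\to\forall([\sigma]X\leftrightarrow[\tau]X).$$

We will evaluate these schemata in several semantics. Say that $\sigma$ *describes* the hedges $Y_1,\dots,Y_n$ on $F$ if, for all $i$ and $a$:

- the truth set of $[\sigma_{<i}]\varphi_i$ is $Y_i$;
- the truth set of $[\sigma_{<i}]B_a\neg\varphi_i$ consists of the worlds whose $a$-row in $F+Y_1+\dots+Y_{i-1}$ misses $Y_i$.

**Lemma 3.1.** *Suppose that $\sigma$ describes $Y_1,\dots,Y_n$ and $\tau$ describes $Z_1,\dots,Z_m$ on $F$, and that $\neg,\wedge,\forall$ have their usual meaning. Then $\mathrm{Same}(\sigma,\tau)$ is true iff $F+Y_1+\dots+Y_n=F+Z_1+\dots+Z_m$.*

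*Proof.* For each $a$ and $w$, exactly one pair $I,I'$ makes both acc-schemata true at $w$. The final rows are $R_a(w)\cup\bigcup_{i\in I}Y_i$ and $R_a(w)\cup\bigcup_{j\in I'}Z_j$. By (H1) they are equal iff $\bigcup_{i\in I}Y_i=\bigcup_{j\in I'}Z_j$. ∎

In particular, every *path independence* principle $\mathrm{PI}(\sigma,\tau,X)$ is a law. Let $\Pi_k$ be the finite set of the laws $\mathrm{PI}((P_1,\dots,P_n),(Q_1,\dots,Q_m),X)$ with $0\le n,m\le k$. They are pure, of depth at most $k$, and of width at most $2k+1$.

The *positions* of a schema $\varphi$ are the pairs generated from $(\epsilon,\varphi)$, where $\epsilon$ is the empty sequence, as follows. From $(\sigma,[+\psi]\chi)$ pass to $(\sigma,\psi)$ and $(\sigma\psi,\chi)$. From any other $(\sigma,\psi)$ pass to $(\sigma,\chi)$ for each immediate subschema $\chi$ of $\psi$.

The sequences occurring in positions are the *contexts* of $\varphi$. They have length at most $d(\varphi)$ and contain only letters of $\varphi$. Let $\Delta(\varphi)$ be the conjunction of $\mathrm{PI}(\sigma,\tau,X)$ over all contexts $\sigma,\tau$ and letters $X$ of $\varphi$.

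**Theorem 3.2.**

1. *A schema $\varphi$ is a law iff $\vdash\Delta(\varphi)\to\varphi$.*
2. *Every law of depth at most $k$ is derivable from $\Pi_k$.*
3. *Deciding whether a schema is a law is EXPTIME-complete, also for pure schemata.*

*Proof sketch.* The reduction axioms push all announcements onto letters. Treat each resulting $[\sigma]X$ as a new atom. In a finite countermodel, $\Delta(\varphi)$ ensures that the value of this atom depends only on the frame produced by $\sigma$. Any such dependence is realized by a formula, once the worlds are named. ∎

## 4 Limitations of finite sets of postulates

Let $\mathrm{Rev}_k=\mathrm{PI}((P_1,\dots,P_{k+1}),(P_{k+1},\dots,P_1),X)$. It says that if reversing $k+1$ announcements adds the same edges, then it makes the same formulas true. It is a pure law of depth $k+1$ and width $k+2$.

**Theorem 4.1.** *Let $k\ge1$, and let $\Gamma_k$ be the set of all laws that have depth at most $k$ or width less than $k$. Then $\Gamma_k\nvdash\mathrm{Rev}_k$.*

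So every axiomatization of the laws, or of the pure laws, contains for each $k$ an axiom that has both depth greater than $k$ and width at least $k$. By Theorem 3.2, axioms of depth $k+1$ and width at most $2k+3$ suffice for all laws of depth $k+1$.

### 4.1 Update systems

We need a semantics in which a state can remember more than its frame. Recall that $f$ is a *bounded morphism* if $f[R_a(w)]=R'_a(f(w))$ for all $a,w$.

**Definition 4.2 (Update system).** An *update system* has a set of states, each state $s$ carrying a frame $F_s=(W_s,R_s)$. For each *move* $Y\subseteq W_s$ it specifies a next state $sY$ and a surjective bounded morphism $f_{s,Y}:F_s+Y\to F_{sY}$.

A *valuation* assigns a subset of $W_s$ to each atom and letter at each state $s$. Atoms must satisfy $V_s(p)=f_{s,Y}^{-1}V_{sY}(p)$, while letters are unconstrained. Static connectives are evaluated in $F_s$, and

$$\llbracket[+\varphi]\psi\rrbracket_s=f_{s,Y}^{-1}\llbracket\psi\rrbracket_{sY},\quad\text{where }Y=\llbracket\varphi\rrbracket_s.$$

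A schema is *valid* in the system if it is true at all worlds of all states under all valuations.

A *run* from $s$ is a sequence of successive moves $Y_1,\dots,Y_n$. Let $g_i$ be the composite of its first $i$ maps. The *outcome* of the run is its last state together with $g_n$. Its *trace* is the frame $F_s+g_0^{-1}Y_1+\dots+g_{n-1}^{-1}Y_n$ on $W_s$. Two runs from the same state *clash* if they have the same trace but different outcomes. Under a valuation, a sequence of schemata determines a run from each state, by playing at each step the current truth set of the next schema.

**Lemma 4.3.** *In every update system:*

1. *whatever is derivable from valid schemata is valid;*
2. *$\mathrm{Same}(\sigma,\tau)$ is true at $s$ iff the runs from $s$ determined by $\sigma$ and $\tau$ have the same trace;*
3. *if a law is false somewhere under a valuation, then two of its contexts determine clashing runs.*

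### 4.2 The countermodel

We build a system with essentially one clash. Making its two runs long gives the depth bound, but not the width bound, because one letter can take a different value at each state of a run. We therefore make one run keep returning to the same state, where it must play $k$ independent sets. Hedges only add edges, so this calls for an infinite frame that is isomorphic to some of its proper updates.

Fix $k\ge1$ and put

$$D=\{u\}\cup(\{1,\dots,k\}\times\mathbb Z),\qquad E=\{0,1\}^k,\qquad W=D\sqcup E.$$

Call $\{i\}\times\mathbb Z$ *track $i$*. Let $T(u)=\emptyset$ and $T(i,n)=\{e\in E:e_i=1\}$. For $K\subseteq D$, the frame $G_K$ on $W$ gives all agents the rows

$$R(x)=\{x\}\ \ (x\in D\setminus K),\qquad R(x)=W\setminus T(x)\ \ (x\in K),\qquad R(e)=W\ \ (e\in E).$$

The points of $K$ are called *marked*. For $x\in D$ put $Y_x=W\setminus(\{x\}\cup T(x))$. If $x\notin K$, the row of $x$ is the only one that misses $Y_x$. Hence $G_K+Y_x=G_{K\cup\{x\}}$, and we say that this hedge *marks* $x$.

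Let $N=\{(i,n):n<0\}$, let $x_i=(i,0)$ for $i\le k$, and let $x_{k+1}=u$. Let $h_i$ send $(i,n)$ to $(i,n-1)$ and fix all worlds off track $i$. The maps $h_i$ commute, and $h_i$ is an isomorphism from $G_{N\cup\{u,x_i\}}$ onto $G_{N\cup\{u\}}$.

For $J\subseteq\{2,\dots,k\}$, the system $\mathcal S_J$ has the following states:

- $b_j$, carrying $G_{N\cup\{x_1,\dots,x_j\}}$, for $0\le j\le k+1$;
- $c$, carrying $G_{N\cup\{u\}}$;
- $o$, carrying a single reflexive point.

Its *regular* moves are listed in Table 2.

| Name | From | Move | To | Map |
|---|---|---|---|---|
| chain ($1\le j\le k+1$) | $b_{j-1}$ | $Y_{x_j}$ | $b_j$ | identity |
| switch | $b_0$ | $Y_u$ | $c$ | identity |
| loop $i$ ($i\in J$) | $c$ | $Y_{x_i}$ | $c$ | $h_i$ |

*Table 2: The regular moves of $\mathcal S_J$.*

A move $Y$ with $F_s+Y=F_s$ is *idle*. It stays at $s$, with the identity map. Every remaining move is an *exit*. It leads to $o$ by the constant map, which is a bounded morphism because all rows are nonempty. Note that $Y_{x_1}$ is always an exit at $c$, and that all moves at $o$ are idle.

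**Lemma 4.4.** *If two runs of $\mathcal S_J$ clash, then $J=\{2,\dots,k\}$, and one of the runs has at least $k+1$ moves and plays each of $Y_{x_1},\dots,Y_{x_k}$ at $c$.*

*Proof of Theorem 4.1.* Let $\mathcal S=\mathcal S_{\{2,\dots,k\}}$. By Lemma 4.3(1), it suffices to show that $\mathcal S$ validates $\Gamma_k$ but not $\mathrm{Rev}_k$.

The contexts of a law of depth at most $k$ determine runs with at most $k$ moves. By Lemmas 4.3(3) and 4.4, such a law is valid.

Next fix a valuation and fewer than $k$ letters. Since $|E|=2^k$, two distinct points $e,e'\in E$ agree on these letters at $c$. They also agree on all atoms, because $c$ has an exit. By induction, they agree at $c$ on every schema in these letters:

- The Boolean cases and $\forall$ are immediate.
- For $B_a$, the two points have the same row.
- For $[+\varphi]\psi$, the move either returns to $c$ by a map fixing both points, or sends both to the point of $o$.

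Choose $i$ with $e_i\ne e'_i$. The set $Y_{x_i}$ separates $e$ from $e'$, so it is not the truth set at $c$ of any such schema. By Lemmas 4.3(3) and 4.4, every law of width less than $k$ is valid.

Finally, make all atoms false, give $P_i$ the value $Y_{x_i}$ at every state other than $o$, and make $X$ true at $o$ only. From $b_0$, the sequence $(P_1,\dots,P_{k+1})$ follows the chain to $b_{k+1}$. Its reverse takes the switch, then loops $k,\dots,2$, then the exit $Y_{x_1}$. Both traces are $G_{N\cup\{x_1,\dots,x_{k+1}\}}$, so the antecedent of $\mathrm{Rev}_k$ is true at $b_0$. Its consequent is false, since only the second run ends at $o$. ∎

### 4.3 Postulates in the form of rules

Some postulates, such as Extensionality, are rules. Call a rule $\varphi_1,\dots,\varphi_n/\psi$ *globally sound* if, in every update system without clashes, each valuation that makes the premises true at all worlds of all states does the same for the conclusion. MP, NEC and Extensionality are examples.

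**Corollary 4.5.** *Theorem 4.1 remains true if derivations may also use substitution instances of globally sound rules with fewer than $k-1$ letters. Hence no finite set of laws and globally sound rules yields all pure laws.*

*Proof.* We show that validity in $\mathcal S$ is closed under instances of such a rule. Evaluating an instance amounts to evaluating the rule itself under another valuation. So fix a valuation that makes the premises true everywhere in $\mathcal S$.

Among the $2^{k-1}$ points $e\in E$ with $e_1=0$, two agree at $c$ on the letters of the rule. As above, some $Y_{x_i}$ with $i\ge2$ is not the truth set at $c$ of any schema in these letters. Turn loop $i$ into an exit. The valuation still satisfies the condition on atoms, since $c$ already had an exit, and no schema in these letters changes its truth sets. By Lemma 4.4 the new system has no clashes. So the conclusion is true everywhere. ∎

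## 5 Propositional announcements and expansion

In $\mathrm{Rev}_k$, the announced formulas may change their truth values from one model to the next. AGM theory has propositional inputs, and it also has an expansion operation. We show that neither feature restores a finite basis.

Let $\beta_m=(p_0,\dots,p_m,q\wedge\neg p_0)$. The *bypass* principle generalizes Example 2.1:

$$\mathrm{By}_m=(p_0\wedge\dots\wedge p_m)\to\big([\beta_m]X\leftrightarrow[+(p_0\vee q)][\beta_m]X\big).$$

It has one letter, its announcements are propositional, and it contains neither $B_a$ nor $\forall$.

The *extended language* adds the two usual expansions. *World elimination* by $Y$ restricts the frame to $Y$, and $[!\varphi]\psi$ says that if $\varphi$ is true, then $\psi$ holds after world elimination by $\llbracket\varphi\rrbracket$. *Arrow elimination* by $Y$ intersects every row with $Y$, and $[\uparrow\varphi]\psi$ says that $\psi$ holds after arrow elimination by $\llbracket\varphi\rrbracket$. Laws and derivability are defined as before, and depth counts updates of all three kinds.

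**Proposition 5.1.** *Each $\mathrm{By}_m$ is a law, in both languages.*

*Proof.* Assume the antecedent, so that the sets $\llbracket p_i\rrbracket$ have a common point. The announced sets do not depend on the relation, so each row evolves independently. A row that meets $\llbracket p_0\vee q\rrbracket$ ignores the additional first hedge.

Consider any other row. On the left it accepts $p_0$, ignores $p_1,\dots,p_m$, and accepts $q\wedge\neg p_0$. On the right it accepts $p_0\vee q$ and gains nothing afterwards. So both sides evaluate $X$ in the same model. ∎

**Theorem 5.2.** *Let $m\ge1$. In neither language is $\mathrm{By}_m$ derivable from the laws of depth at most $m+1$.*

The proof uses a sequence of hedges that admits a shortcut, although none of its proper segments can be replaced. Let $H_0$ have worlds $\{0,\dots,m,\mathsf g,\mathsf g',\mathsf h\}$ and, for all agents, the rows

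$$R(i)=\{i\},\qquad R(\mathsf g)=R(\mathsf g')=\{\mathsf g,\mathsf g'\},\qquad R(\mathsf h)=\{\mathsf h,0,\dots,m\}.$$

Put

$$Z_0=\{\mathsf g,1,\dots,m\},\qquad Z_i=\{\mathsf g,\mathsf h,i+1,\dots,m\}\ \ (1\le i\le m),\qquad Z_{m+1}=\{\mathsf g',\mathsf h\},$$

and $H_{i+1}=H_i+Z_i$. The rows of $\mathsf g,\mathsf g',\mathsf h$ meet every $Z_i$ and never change. For $i\le m$, the hedge $Z_i$ changes just the row of $i$, since the rows of smaller numbers contain $\mathsf g$ and those of larger numbers contain their own world. The hedge $Z_{m+1}$ changes just the row of $0$, since by then the rows of $1,\dots,m$ contain $\mathsf h$.

**Lemma 5.3.** *Let $0\le i\le j\le m+2$ and $(i,j)\ne(0,m+2)$. The only sequence of hedges and expansions that leads from $H_i$ to $H_j$, changing the frame at every step, is the sequence of hedges $Z_i,\dots,Z_{j-1}$.*

*Proof.* World elimination does not occur, since worlds are never restored. Suppose that arrow elimination occurs. After its last occurrence, some world $z$ belongs to no row. In $H_j$, the world $z$ lies in the row of $\mathsf g$ or of $\mathsf h$, so one of these rows later accepts a nonempty hedge. By (H2) the two rows intersect from then on. But they are disjoint in $H_j$.

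So all steps are nonempty hedges. Each contains $\mathsf g$ or $\mathsf g'$, as the row of $\mathsf g$ does not change. Since $(i,j)\ne(0,m+2)$, a row that grows between $H_i$ and $H_j$ gains exactly one set $Z_l$, with $i\le l<j$. This set contains only one of $\mathsf g,\mathsf g'$, so by (H1) it is added in a single step. Hence every step is one of $Z_i,\dots,Z_{j-1}$.

If the first step were $Z_l$ with $l>i$, then $i\le m$, and the row $\{i\}$ would accept $Z_l$. This is impossible, since the only set that this row receives is $Z_i\neq Z_l$. So the first step is $Z_i$, and we conclude by induction on $j-i$. ∎

*Proof sketch for Theorem 5.2.* Add a private copy of the path $H_0,\dots,H_{m+2}$ to the system of all frames. By Lemma 5.3, no state reaches two copies of one frame within $m+1$ steps, so all laws of that depth remain valid. The two sides of $\mathrm{By}_m$ end at different copies of $H_{m+2}$. ∎

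Lemma 5.3 also shows that $H_{m+1}$ cannot be reached from $H_0$ by fewer than $m+1$ hedges and expansions. In contrast, any sequence of the generalized event models of [2, Section 7] composes into one.

## 6 Conclusion and future work

The laws of hedged contraction have a simple source, path independence, and are no harder to decide than the static logic. Nevertheless, axiomatizing them requires postulates of unbounded depth and width.

Several questions remain. The least width of axioms sufficient for the laws of depth $k+1$ lies between $k$ and $2k+3$, and we do not know its exact value. Corollary 4.5 does not cover rules with side conditions or rules that are merely admissible. For the language with expansions we have proved only a lower bound, and a complete axiomatization of its laws is open.

## A Proofs

**Lemma A.1.** *Let $W$ be finite, and let $n_w$ ($w\in W$) be distinct atoms, with $n_w$ true exactly at $w$. Let $\mathcal F$ be a set of frames whose domains are subsets of $W$, and for each $G\in\mathcal F$ let $U_G$ be a set of its worlds. Then one static formula has truth set $U_G$ in every $G\in\mathcal F$.*

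*Proof.* Let $\delta_G$ be the conjunction of those formulas true in $G$ among $\exists n_w$, $\exists(n_w\wedge\neg B_a\neg n_v)$ and their negations. It is true throughout $G$ and false throughout the other frames. Take $\bigvee_{G\in\mathcal F}(\delta_G\wedge\bigvee_{w\in U_G}n_w)$. ∎

*Proof of Theorem 3.2.* Introduce a new atom $X_\sigma$ for each letter $X$ and sequence $\sigma$. Define static formulas $t(\sigma,\psi)$ by recursion on the total length of $\sigma$ and $\psi$. The translation fixes $\top$ and atoms, commutes with $\neg,\wedge,\forall$, and satisfies

$$t(\sigma,X)=X_\sigma,\qquad t(\sigma,[+\psi]\chi)=t(\sigma\psi,\chi),\qquad t(\sigma,B_a\psi)=B_a^\sigma\, t(\sigma,\psi).$$

Here $B_a^\epsilon\theta=B_a\theta$ and

$$B_a^{\sigma\chi}\theta=B_a^\sigma\theta\wedge\big(B_a^\sigma\neg t(\sigma,\chi)\to\forall(t(\sigma,\chi)\to\theta)\big).\tag{1}$$

Let $\theta^\sharp$ result from $\theta$ by replacing each $X_\sigma$ by $[\sigma]X$. Induction along the recursion gives

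$$\vdash[\sigma]\psi\leftrightarrow t(\sigma,\psi)^\sharp.\tag{2}$$

All cases except belief follow from A1–A4, NEC and RE. For belief, A2–A5 and RE give

$$\vdash[\sigma\chi]B_a\psi\leftrightarrow[\sigma]B_a[+\chi]\psi\wedge\big([\sigma]B_a\neg\chi\to\forall([\sigma]\chi\to[\sigma\chi]\psi)\big).$$

A subsidiary induction on the number of entries of $\sigma=(\varphi_1,\dots,\varphi_n)$, for all $\psi$ at once, therefore unfolds $[\sigma]B_a\psi$ just as (1) unfolds $B_a^\sigma\theta$. The result has $[\sigma]\psi$ in place of $\theta$ and $[\sigma_{<i}]\varphi_i$ in place of $t(\sigma_{<i},\varphi_i)$. The main induction hypothesis applies to these.

*Part 1.* Put $\theta=t(\epsilon,\Delta(\varphi)\to\varphi)$. If $\theta$ is valid, it is provable in $\mathsf K_\forall$. Applying $\sharp$ to its proof and using (2) gives $\vdash\Delta(\varphi)\to\varphi$. This in turn makes $\varphi$ a law, since $\Delta(\varphi)$ is one. It remains to show that if $\theta$ is not valid, then $\varphi$ is not a law.

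Let $\theta$ be false at $w$ in a finite model $M=(F,V)$. For the contexts of $\varphi$, define $F_\epsilon=F$ and $F_{\sigma\psi}=F_\sigma+\llbracket t(\sigma,\psi)\rrbracket^M$. By induction from (1), $B_a^\sigma$ is interpreted in $M$ as the box of $F_\sigma$. So when each schema $\psi$ is interpreted by $t(\epsilon,\psi)$, every context $\sigma$ describes the hedges that produce $F_\sigma$. Since $t(\epsilon,\Delta(\varphi))$ is true at $w$, Lemma 3.1 gives

$$F_\sigma=F_\tau\ \Longrightarrow\ V(X_\sigma)=V(X_\tau)$$

for all contexts $\sigma,\tau$ and letters $X$ of $\varphi$.

Name the worlds by atoms that do not occur in $\varphi$, obtaining a valuation $V'$. By Lemma A.1, each letter $X$ has a formula $X^*$ whose truth set in $(F_\sigma,V')$ is $V(X_\sigma)$ for every context $\sigma$. Write $\psi^*$ for the resulting instance of $\psi$.

By induction on $\psi$, for every position $(\sigma,\psi)$ the truth set of $\psi^*$ in $(F_\sigma,V')$ is $\llbracket t(\sigma,\psi)\rrbracket^M$. The belief case uses the interpretation of $B_a^\sigma$. In the case $[+\psi]\chi$, the hypothesis for $(\sigma,\psi)$ shows that the updated frame is $F_{\sigma\psi}$, and the hypothesis for $(\sigma\psi,\chi)$ then applies. Thus $\varphi^*$ is false at $w$, and $\varphi$ is not a law.

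*Part 2.* If $d(\varphi)\le k$, each conjunct of $\Delta(\varphi)$ is obtained by substitution from a member of $\Pi_k$.

*Part 3.* A pure static schema is a law iff it is valid in $\mathsf K_\forall$ when its letters are read as atoms. This gives hardness.

For membership, let $n$ be the length of $\varphi$. We must test whether $t(\epsilon,\Delta(\varphi))\wedge\neg t(\epsilon,\varphi)$ is satisfiable. There are at most $n^3$ conjuncts in $\Delta(\varphi)$. Each is a disjunction of its consequent and at most $|Ag|\cdot4^n$ negated conjuncts of Same. Try all $2^{\mathrm{poly}(n)}$ ways of choosing one disjunct from each.

Each choice gives a formula with polynomially many distinct subformulas. Indeed, there are at most $n$ positions $(\sigma,\psi)$ and at most $n$ contexts $\tau$. Each of the formulas $t(\sigma,\psi)$, $B_a^\tau t(\sigma,\psi)$ and $B_a^\tau\neg t(\sigma,\psi)$ is built from atoms and earlier such formulas by a constant number of connectives, and each chosen disjunct is a polynomial-size combination of these formulas and atoms. Abbreviate the subformulas by fresh atoms, with definitions placed under $\forall$. This gives an equisatisfiable static formula of polynomial length, which can be tested in exponential time. ∎

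*Proof of Lemma 4.3.* (1) The static axioms hold in each frame. A1 is the condition on atoms. A2 and A3 hold because preimages commute with Boolean operations, and A4 holds by surjectivity. Since $f_{s,Y}$ is a bounded morphism, $f_{s,Y}^{-1}\llbracket B_a\psi\rrbracket_{sY}$ is the set of worlds whose row in $F_s+Y$ is included in $f_{s,Y}^{-1}\llbracket\psi\rrbracket_{sY}$. This gives A5.

MP and NEC preserve validity. So does RE, since the truth sets of a schema at all states are determined by those of its immediate subschemata. For substitution, assign to each letter and atom the truth sets of its substitute. This is again a valuation, because propositional formulas inherit the condition on atoms.

(2) Let $g:G\to G'$ be a surjective bounded morphism. The row of $w$ misses $g^{-1}Y$ iff the row of $g(w)$ misses $Y$, and $g[g^{-1}Y]=Y$. So $g$ is also a surjective bounded morphism $G+g^{-1}Y\to G'+Y$. By induction along a run $s=s_0,s_1,\dots,s_n$, each $g_i$ is a surjective bounded morphism from the trace of the first $i$ moves onto $F_{s_i}$.

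For the run determined by $\sigma$ we have $\llbracket[\sigma_{<i}]\chi\rrbracket_s=g_{i-1}^{-1}\llbracket\chi\rrbracket_{s_{i-1}}$ for every $\chi$. Hence $\sigma$ describes the hedges $g_{i-1}^{-1}Y_i$ on $F_s$, and Lemma 3.1 applies.

(3) If $\varphi$ is a law, then $\Delta(\varphi)\to\varphi$ is valid by (1) and Theorem 3.2. So where $\varphi$ is false, some conjunct $\mathrm{PI}(\sigma,\tau,X)$ of $\Delta(\varphi)$ is false. By (2), the runs determined by $\sigma$ and $\tau$ have the same trace. Their outcomes differ, because $[\sigma]X$ and $[\tau]X$ have different truth sets. ∎

*Proof of Lemma 4.4.* We first observe:

$(*)$ If $G_K+Y=G_L\ne G_K$, then $Y=Y_x$ and $L=K\cup\{x\}$ for some $x\notin K$.

Indeed, rows only grow, so a row that changes goes from $\{x\}$ to $W\setminus T(x)$. By (H1), $Y=Y_x$.

Let $\rho,\rho'$ be clashing runs from $s$. Idle moves affect neither trace nor outcome, so delete them. Each run then consists of regular moves followed by at most one exit.

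Before an exit the composite map is an isomorphism, and each regular move marks one new point in the trace. The $j$th chain move marks $x_j$, and the switch marks $u$. Loop $i$, when already used $n$ times, marks $(i,n)$, because the preimage of $Y_{x_i}$ under the composite map is then $Y_{(i,n)}$.

Two runs from $s$ that both end at $o$ have the same outcome. So $s\ne o$, and we may assume that $\rho$ has no exit. The common trace is then of the form $G_L$. By $(*)$, an exit of $\rho'$ also marks one new point. Thus the two runs mark the same points, one per move, and have the same length $l\ge1$. There are three cases.

*Case 1: $s=b_j$ and neither run begins with the switch.* Then $\rho$ follows the chain and marks $x_{j+1},\dots,x_{j+l}$. The first $l-1$ moves of $\rho'$ are regular, so they agree with those of $\rho$. Its last move marks the remaining point $x_{j+l}$. So $\rho'=\rho$, a contradiction.

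*Case 2: $s=c$, or both runs begin with the switch.* The points that $\rho$ marks by moves at $c$ form segments $(i,0),\dots,(i,n_i-1)$, for $i\in J$. The loops of $\rho'$ mark segments of the same kind.

An exit of $\rho'$ would therefore mark a point $(i,n)$, where $i\in J$ and $n$ is the number of earlier uses of loop $i$. The move would be $Y_{x_i}$, which is regular. So $\rho'$ has no exit, and it uses each loop as often as $\rho$ does. Since the $h_i$ commute, the outcomes agree, a contradiction.

*Case 3: $s=b_0$ and exactly one run begins with the switch.* Then both runs mark $u$. Suppose that $\rho$ begins with the switch. It never marks $x_1$, so $\rho'$ does not begin with a chain move either. Then $\rho'$ is a single exit marking $u$. But the move that marks $u$ at $b_0$ is the switch, a contradiction.

So $\rho'$ begins with the switch, and $\rho$ follows the chain all the way to $u$. Hence $l=k+1$, and $\rho'$ marks $x_1,\dots,x_k$ by moves at $c$. It marks only one point on each track, so track $i$ has not been shifted when $x_i$ is marked, and the move is $Y_{x_i}$. Finally, $Y_{x_1}$ is an exit and there is at most one exit. The other $k-1$ moves at $c$ are therefore loops, and $J=\{2,\dots,k\}$. ∎

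*Proof of Theorem 5.2.* Let $W$ be the domain of $H_0$. We define a system with transitions for all three kinds of update.

Its *ordinary* states are the frames on nonempty subsets of $W$, and updates act on them as usual. It has additional states $H_0^\circ,\dots,H_{m+2}^\circ$, where $H_i^\circ$ carries $H_i$. From $H_i^\circ$:

- an update that does not change the frame stays at $H_i^\circ$;
- for $i\le m+1$, the hedge $Z_i$ leads to $H_{i+1}^\circ$;
- any other update leads to the ordinary state that it produces from $H_i$.

Surviving worlds keep their identity. A valuation gives each atom a fixed subset of $W$, restricted to the current domain, and gives each letter an arbitrary set of worlds at each state. Dynamic modalities are evaluated along the transitions, and $[!\varphi]\psi$ is true wherever $\varphi$ is false. As in Lemma 4.3(1), the axioms of HPAL are valid, and validity is preserved by MP, NEC, RE and substitution.

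We claim that the states reachable from any state $s$ in at most $m+1$ steps carry pairwise distinct frames. This is clear if $s$ is ordinary. If $s=H_i^\circ$, the additional states so reachable are states $H_j^\circ$ with $i\le j$ and $(i,j)\neq(0,m+2)$. Their frames are distinct. By Lemma 5.3, every path from $s$ to a state carrying such an $H_j$ ends at $H_j^\circ$. This proves the claim.

Now let $\varphi$ be a law of depth at most $m+1$, and fix a state $s$ and a valuation. Name the worlds by atoms not occurring in $\varphi$. By the claim and Lemma A.1, each letter $X$ of $\varphi$ has a static formula $X^*$ that defines its value in the frame of every state within $m+1$ steps of $s$.

Let $\psi$ be a subschema of $\varphi$, and let $s'$ be reached from $s$ in $n$ steps, where $n+d(\psi)\le m+1$. By induction on $\psi$, the truth set of $\psi$ at $s'$ is the ordinary truth set of $\psi^*$ in the frame of $s'$. The dynamic cases hold because every transition leads to a state carrying the correctly updated frame. As $\varphi^*$ is valid, $\varphi$ is true at all worlds of $s$. The formulas $X^*$ are static, so this argument applies to the laws of either language.

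It remains to refute $\mathrm{By}_m$. Give $p_i$ the value $Z_i$ for $i\le m$, give $q$ the value $Z_{m+1}$, and make $X$ true throughout $H_{m+2}^\circ$ and nowhere else. The antecedent holds at the world $\mathsf g$ of $H_0^\circ$. Since $Z_0\cap Z_{m+1}=\emptyset$, the sequence $\beta_m$ plays $Z_0,\dots,Z_{m+1}$, so $[\beta_m]X$ is true there.

The announcement $p_0\vee q$ plays $W\setminus\{0\}$. This hedge changes the row of $0$ and differs from $Z_0$, so it leads to an ordinary state. All later states are ordinary too. Hence $[+(p_0\vee q)][\beta_m]X$ is false, and $\mathrm{By}_m$ is not valid in the system. ∎
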